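# A Note on the Operations That Preserve Finite Elasticity

Claude

*Autonomous unpublished manuscript*

**Abstract**

It is shown that inverse images under a relation preserve finite elasticity if and only if the relation is the union of a finite-valued relation and a relation whose sections are well-quasi-ordered by inclusion; equivalently, if and only if it omits four explicit patterns. Over countable sets, we also characterize the arbitrary operators that preserve finite elasticity, and give a normal form for those that are continuous on the whole power set. These results replace the sufficient conditions of Kanazawa and of Akama by exact ones.

*Keywords and Phrases:* finite elasticity, inductive inference, finite-valued relation, well-quasi-ordering, continuous operator.

&nbsp;

Fix a set $\mathbf S$. Call an infinite sequence $\langle s_n,L_n\rangle_{n\in\mathsf N}$ of elements $s_n\in\mathbf S$ and sets $L_n\subseteq\mathbf S$ *elastic* if, for every $n$,

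$$s_n\notin L_n\qquad\text{and}\qquad\{s_0,\ldots,s_{n-1}\}\subseteq L_n .$$

A class $\mathcal L\subseteq\mathrm{pow}(\mathbf S)$ has *finite elasticity* if no elastic sequence takes all its sets from $\mathcal L$. The notion is due to Wright (1989; corrected in Motoki, Shinohara and Wright 1991). It guarantees that a uniformly recursive class of languages can be identified in the limit from positive data (Gold 1967), and it is useful because it survives many constructions. Wright showed that it survives pointwise union, and Moriyama and Sato (1993) added concatenation, Kleene closure and other operations.

Two general theorems account for these facts. For a relation $R\subseteq\mathbf S\times\mathbf U$, write $R(s)$ for the *section* $\{\,u\mid Rsu\,\}$, and put $R^{-1}[M]=\{\,s\mid R(s)\cap M\neq\emptyset\,\}$. Call $R$ *finite-valued* if all its sections are finite. An *operator* is any function $\Phi$ from a class $\mathcal D\subseteq\mathrm{pow}(\mathbf U)$ to $\mathrm{pow}(\mathbf S)$. It *preserves finite elasticity* if $\{\,\Phi(M)\mid M\in\mathcal M\,\}$ has finite elasticity whenever $\mathcal M\subseteq\mathcal D$ does. We say the same of a relation $R$ when it holds of the operator $M\mapsto R^{-1}[M]$ on $\mathrm{pow}(\mathbf U)$. Kanazawa (1994) proved that finite-valued relations preserve finite elasticity. Akama (2011) extended this to all operators on $\mathrm{pow}(\mathbf U)$ that are monotone under inclusion and *continuous*. Continuity means that each $s$ has a finite set $D_s\subseteq\mathbf U$ such that $M\cap D_s$ decides whether $s\in\Phi(M)$. He also raised the general question of which operations preserve finite elasticity (his Question 2).[1]

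This note gives exact answers. Theorem 1 describes the relations that preserve finite elasticity, over sets of any cardinality. Akama's theorem adds nothing to Kanazawa's here, since $M\mapsto R^{-1}[M]$ is continuous only when $R$ is finite-valued. Theorem 2 treats all operators over countable sets, with no assumption of monotonicity or continuity. Theorem 3 says how far a continuous operator on the subsets of a countable set may depart from monotonicity.

[1] Akama (2011) also bounds the growth of an ordinal measure of elasticity, and Akama (2012) shows that a stronger property of classes is preserved by all monotone operators. Neither paper gives a necessary condition on the operator.

The sets in an elastic sequence are pairwise distinct, as are the elements, and every subsequence of an elastic sequence is elastic. Say that $\langle M_n\rangle$ *converges from above* to $K$ if $K\subseteq M_n$ for all $n$ and each $u\notin K$ lies in only finitely many $M_n$. We use two elementary facts throughout.[2]

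**(A)** *If $s_n\notin L_n$ for all $n$, and each $s_i$ lies in all but finitely many $L_n$, then $\langle s_n,L_n\rangle$ has an elastic subsequence.*

**(B)** *The terms of a sequence that converges from above form a class with finite elasticity. Conversely, every sequence drawn from a class with finite elasticity has a subsequence that converges from above.*

For (A), choose each index so large that its set contains the elements already chosen. For the first half of (B), the first element of an elastic sequence drawn from the $M_n$ would lie in infinitely many of them, hence in $K$, hence in all of them, which is impossible. For the second half, suppose that no subsequence of $\langle M_n\rangle$ converges from above. Then for every infinite $I\subseteq\mathsf N$, some $u\notin\bigcap_{n\in I}M_n$ lies in $M_n$ for infinitely many $n\in I$. Starting from $I_0=\mathsf N$, we can therefore choose $u_j$ and $n_j\in I_j$ so that $u_j\notin M_{n_j}$ and $I_{j+1}=\{\,n\in I_j\mid n>n_j\wedge u_j\in M_n\,\}$ is infinite. The sequence $\langle u_j,M_{n_j}\rangle$ is elastic.

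[2] Fact (B) is a form of a standard property of Noetherian spaces; see Goubault-Larrecq (2013), and compare Ginsburg and Sands (1979). De Brecht (2009) develops the topological view of language classes.

A quasi-order is a *well-quasi-order* if every infinite sequence $\langle x_n\rangle$ has $x_i\le x_j$ for some $i<j$. Every infinite sequence then has an infinite ascending subsequence (Higman 1952). A relation $P\subseteq A\times B$ *embeds* in $R\subseteq\mathbf S\times\mathbf U$ if there are injections $f\colon A\to\mathbf S$ and $g\colon B\to\mathbf U$ such that $Pab\Leftrightarrow Rf(a)g(b)$. Let $\mathsf D=\{\,\langle i,j\rangle\in\mathsf N^2\mid i<j\,\}$, and define $P_1,P_2\subseteq\mathsf N\times\mathsf N$ and $P_3,P_4\subseteq\mathsf N\times\mathsf D$ by

$$
\begin{aligned}
P_1\,m\,j&\iff m<j, &\qquad P_3\,m\,\langle i,j\rangle&\iff m=i,\\
P_2\,m\,j&\iff m\neq j, &\qquad P_4\,m\,\langle i,j\rangle&\iff m=i\ \vee\ m>j .
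\end{aligned}
$$

**Theorem 1** *Let $\mathbf S$ and $\mathbf U$ be any sets. For $R\subseteq\mathbf S\times\mathbf U$, the following are equivalent.*

(i) *$R$ preserves finite elasticity.*

(ii) *$\{\,R^{-1}[M]\mid M\in\mathcal M\,\}$ has finite elasticity for every class $\mathcal M$ of pairwise disjoint finite subsets of $\mathbf U$.*

(iii) *None of $P_1,P_2,P_3,P_4$ embeds in $R$.*

(iv) *$R=Q\cup W$, where $Q$ is finite-valued and the sections of $W$ are well-quasi-ordered by inclusion.*

*Proof.* (i) ⇒ (ii). A class of pairwise disjoint sets has finite elasticity, because the second and third sets of an elastic sequence are distinct and share an element.

(ii) ⇒ (iii). Suppose that $f,g$ embed $P_k$ in $R$. Put $M_n=\{g(n)\}$ if $k\le2$, and $M_n=\{\,g(\langle i,n\rangle)\mid i<n\,\}$ if $k\geq 3$. These sets are finite and pairwise disjoint. In all four cases $f(m)\in R^{-1}[M_n]$ for $m<n$, and $f(n)\notin R^{-1}[M_n]$. So (ii) fails.

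(iii) ⇒ (iv). We first show that every sequence $s_0,s_1,\ldots$ in $\mathbf S$ has the following property:

$$\text{for some $i$ and some finite $F$,}\quad R(s_i)\setminus R(s_n)\subseteq F\quad\text{for infinitely many $n$.}\tag{1}$$

Suppose that a sequence violates (1). Then for each $i$ and each finite $F$, the set $R(s_i)\setminus R(s_n)$ has an element outside $F$ once $n$ is large enough. Choose indices $n_0<n_1<\cdots$ and elements $u_{ij}$, for $i<j$, in stages. At stage $j$, let $F$ consist of the elements chosen at earlier stages. Take $n_j$ so large that for every $i<j$ there is some $u_{ij}\in R(s_{n_i})\setminus R(s_{n_j})$ outside $F$. After renumbering,

$$u_{ij}\in R(s_i)\setminus R(s_j),\qquad\text{and}\qquad u_{ij}\neq u_{i'j'}\ \text{ if } j\neq j'.\tag{2}$$

In particular, the $s_i$ are distinct.

Colour each triple $a<b<c$ with the truth values of $Rs_au_{bc}$, $Rs_bu_{ac}$ and $Rs_cu_{ab}$. By Ramsey's Theorem we may pass to an infinite homogeneous set and renumber again, keeping (2).[3] There are now truth values $\alpha,\beta,\gamma$ such that $Rs_mu_{ij}$ has value $\alpha$ when $m<i$, value $\beta$ when $i<m<j$, and value $\gamma$ when $m>j$.

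Suppose that $\alpha$ or $\beta$ is true. Put $f(m)=s_{m+1}$. Put $g(j)=u_{j,j+1}$ if $\alpha$ is true, and $g(j)=u_{0,j+1}$ otherwise. By (2), $g$ is injective. The statement $Rf(m)g(j)$ is true for $m<j$, is false for $m=j$, and has value $\gamma$ for $m>j$. So $P_1$ or $P_2$ embeds in $R$.

Suppose that $\alpha$ and $\beta$ are both false. Put $f(m)=s_m$ and $g(\langle i,j\rangle)=u_{ij}$. Then $Rs_mu_{ij}$ holds exactly when $m=i$, or $m>j$ and $\gamma$ is true. The map $g$ is injective: different values of $j$ are covered by (2), and for distinct $i,i'<j$ the section $R(s_i)$ contains $u_{ij}$ but not $u_{i'j}$. So $P_3$ or $P_4$ embeds in $R$. Both cases contradict (iii), and (1) is proved.

Now write $s\preceq t$ if $R(s)\setminus R(t)$ is finite. This is a quasi-order, and by (1) it is a well-quasi-order. Define

$$W(s)=\bigcap_{t\succeq s}R(t),\qquad Q(s)=R(s)\setminus W(s).\tag{3}$$

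Since $s\preceq s$, we have $W(s)\subseteq R(s)$, so $R=Q\cup W$. By transitivity, $s\preceq t$ implies $W(s)\subseteq W(t)$. Hence the sections of $W$ are well-quasi-ordered by inclusion.

It remains to show that $Q(s)$ is finite. If it is not, choose distinct $v_0,v_1,\ldots$ in $Q(s)$, and choose $t_n\succeq s$ with $v_n\notin R(t_n)$. By (1) there are $i$ and a finite $F$ with $R(t_i)\setminus R(t_n)\subseteq F$ for infinitely many $n$. For each of these $n$,

$$v_n\in R(s)\setminus R(t_n)\subseteq\bigl(R(s)\setminus R(t_i)\bigr)\cup F .$$

The set on the right is finite and independent of $n$, a contradiction.

(iv) ⇒ (i). Suppose that $\mathcal M$ has finite elasticity and that $\langle s_n,R^{-1}[M_n]\rangle$ is elastic, with all $M_n\in\mathcal M$. Passing to subsequences, we may assume that $W(s_0)\subseteq W(s_1)\subseteq\cdots$ and, by (B), that $\langle M_n\rangle$ converges from above to some $K$. For $n>0$, the set $M_n$ meets $R(s_0)$ but misses $R(s_n)\supseteq W(s_0)$, so it meets $Q(s_0)$. As $Q(s_0)$ is finite, one of its elements lies in infinitely many $M_n$, and therefore in $K\subseteq M_0$. This contradicts $s_0\notin R^{-1}[M_0]$. ∎

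[3] Ramsey's Theorem was already used by Wright (1989). The sections of $P_4$ form the familiar infinite antichain of ideals in the well-quasi-order of Rado (1954), and colourings of this kind are standard in the study of that example. It is known that the upward closed sets of a well-quasi-order form a class with finite elasticity (Higman 1952; Akama 2011, Theorem 4), which gives the case $Q=\emptyset$ of (iv) ⇒ (i). The case $W=\emptyset$ is Kanazawa's theorem.

No pattern can be dropped from (iii), because none of the four embeds in another. Call $\{\,m\mid P_kmy\,\}$ a *column* of $P_k$. If $f,g$ embed $P_k$ in $P_l$, every column of $P_k$ is the preimage under $f$ of a column of $P_l$. The columns of $P_1$ and $P_3$ are finite, and those of $P_2$ and $P_4$ are cofinite, so only four cases need checking. $P_1$ has a column with two elements, and $P_3$ does not. $P_3$ has incomparable columns, and $P_1$ does not. $P_4$ has a column that omits two numbers, and $P_2$ does not. Finally, a column of $P_4$ that omits $m$ contains at most one number below $m$. An embedding of $P_2$ in $P_4$ would violate this at the third smallest value of $f$.

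For an arbitrary operator, a decomposition like (iv) exists separately above each set $K$.

**Theorem 2** *Let $\mathbf S$ and $\mathbf U$ be countable, let $\mathcal D\subseteq\mathrm{pow}(\mathbf U)$, and let $\Phi\colon\mathcal D\to\mathrm{pow}(\mathbf S)$ be any operator. Then $\Phi$ preserves finite elasticity if and only if the following holds. For every $K\subseteq\mathbf U$ there are a class $\mathcal N\subseteq\mathrm{pow}(\mathbf S)$ with finite elasticity and a finite-valued $Q\subseteq\mathbf S\times\mathbf U$ such that each $M\in\mathcal D$ with $K\subseteq M$ satisfies*

$$N\subseteq\Phi(M)\subseteq N\cup Q^{-1}[M\setminus K]\quad\text{for some }N\in\mathcal N.\tag{4}$$

*The "if" direction holds without the countability assumption.*

*Proof.* Assume the condition. Suppose that $\langle s_n,\Phi(M_n)\rangle$ is elastic, where the $M_n$ come from a class with finite elasticity. By (B) we may assume that $\langle M_n\rangle$ converges from above to some $K$. Take $\mathcal N$ and $Q$ for this $K$, and let $N_n\in\mathcal N$ satisfy (4) for $M_n$. Then $s_n\notin N_n$. For fixed $i$ and large $n$, the finite set $Q(s_i)$ misses $M_n\setminus K$, so $s_i\in N_n$. By (A), this contradicts the finite elasticity of $\mathcal N$.

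Conversely, suppose that $\Phi$ preserves finite elasticity, and fix $K$. Write $\mathbf U$ and $\mathbf S$ as unions of chains of finite sets $U_0\subseteq U_1\subseteq\cdots$ and $S_0\subseteq S_1\subseteq\cdots$. Put

$$\mathcal V_m=\{\,M\in\mathcal D\mid K\subseteq M\ \wedge\ (M\setminus K)\cap U_m=\emptyset\,\}.$$

These classes decrease as $m$ grows. If $M_n\in\mathcal V_n$ for all $n$, then $\langle M_n\rangle$ converges from above to $K$. By (B) and our assumption,

$$\{\,\Phi(M_n)\mid n\in\mathsf N\,\}\text{ has finite elasticity whenever $M_n\in\mathcal V_n$ for all $n$.}\tag{5}$$

For finite $X\subseteq\mathbf S$, let $C(X)$ consist of those $s$ for which there is an $m$ such that

$$\text{for all }M\in\mathcal V_m,\qquad X\subseteq\Phi(M)\ \Rightarrow\ s\in\Phi(M).\tag{6}$$

Clearly $X\subseteq C(X)$. We need two further properties of $C$.

First, the class of all sets $C(X)$ has finite elasticity. Suppose that $\langle s_n,C(X_n)\rangle$ is elastic. Given $n$, take $m\geq n$ so large that (6) holds for $X=X_n$ and each $s\in\{s_0,\ldots,s_{n-1}\}$. Since $s_n\notin C(X_n)$, some $M_n\in\mathcal V_m$ has $X_n\subseteq\Phi(M_n)$ and $s_n\notin\Phi(M_n)$. Then $\langle s_n,\Phi(M_n)\rangle$ is elastic, contrary to (5).

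Second, for each $X$ a single $m$ makes (6) hold for all $s\in C(X)$. Otherwise, for every $n$ there are $M_n\in\mathcal V_n$ with $X\subseteq\Phi(M_n)$ and $s_n\in C(X)\setminus\Phi(M_n)$. By the definition of $C(X)$, each $s_i$ lies in $\Phi(M_n)$ for all large $n$. Now (A) contradicts (5).

As $S_k$ has finitely many subsets, we can choose $m_0<m_1<\cdots$ so that

$$C(\Phi(M)\cap S_k)\subseteq\Phi(M)\qquad\text{for all }M\in\mathcal V_{m_k}.\tag{7}$$

Put $Q(s)=U_{m_l}$, where $l$ is least with $s\in S_l$. Let $\mathcal N$ consist of the sets $C(X)$, the empty set, and $\Phi(K)$ if $K\in\mathcal D$. Adding finitely many sets does not affect finite elasticity.

To verify (4), let $K\subseteq M\in\mathcal D$. If $M=K$, take $N=\Phi(K)$. If $M\notin\mathcal V_{m_0}$, then $Q^{-1}[M\setminus K]=\mathbf S$, and we take $N=\emptyset$. Otherwise there is a largest $k$ with $M\in\mathcal V_{m_k}$, and we take $N=C(\Phi(M)\cap S_k)$. By (7), $N\subseteq\Phi(M)$. Any $s\in\Phi(M)\setminus N$ lies outside $S_k$, so $Q(s)\supseteq U_{m_{k+1}}$. This set meets $M\setminus K$ by the choice of $k$. ∎

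Akama's theorem is the special case $\mathcal N=\{\Phi(K)\}$, $Q(s)=D_s$ of the "if" direction. Theorem 2 also covers operations with several arguments. Write $M\uplus N$ for a disjoint union with tagged components. A class of such sets has finite elasticity exactly when its two classes of components do; the nontrivial direction is in Example 2 of Kanazawa (1994). So a binary operation may be treated as an operator on the sets $M\uplus N$.

For continuous operators the condition can again be made global. Identify a countably infinite $\mathbf U$ with $\mathsf N$, by any enumeration, and regard $\mathrm{pow}(\mathsf N)$ as the Cantor space. For a binary string $\rho$, let $[\rho]$ be the class of sets whose characteristic sequence begins with $\rho$. For a set $T$ of binary strings, put $T_M=\{\,\rho\in T\mid M\in[\rho]\,\}$.

**Theorem 3** *Let $\mathbf S$ be any set, and let $\Phi\colon\mathrm{pow}(\mathsf N)\to\mathrm{pow}(\mathbf S)$ be continuous. The following are equivalent.*

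(i) *$\Phi$ preserves finite elasticity.*

(ii) *Every $K\subseteq\mathsf N$ lies in some $[\rho]$ such that $\Phi(K)\subseteq\Phi(M)$ whenever $K\subseteq M\in[\rho]$.*

(iii) *There are a set $T$ of binary strings with no infinite chain under the prefix order, and a monotone continuous operator $\Psi$ on $\mathrm{pow}(\mathsf N\uplus T)$, such that $\Phi(M)=\Psi(M\uplus T_M)$ for all $M$.*

*Proof.* (i) ⇒ (ii). Suppose that (ii) fails at $K$. For each $n$ there are then $M_n\supseteq K$, agreeing with $K$ below $n$, and $s_n\in\Phi(K)\setminus\Phi(M_n)$. By (B), the $M_n$ form a class with finite elasticity. By continuity, each $s_i$ lies in $\Phi(M_n)$ for all large $n$. So (A) contradicts (i).

(ii) ⇒ (i). Given $K$, take $\rho$ as in (ii). Put $\mathcal N=\{\emptyset,\Phi(K)\}$ and $Q(s)=D_s\cup\{\,u\mid u<|\rho|\,\}$. For $M\supseteq K$, condition (4) holds with $N=\Phi(K)$ if $M\in[\rho]$, and with $N=\emptyset$ if not. Apply the "if" direction of Theorem 2.

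(iii) ⇒ (ii). The set $T_K$ is a chain, so it is finite. Take $\rho$ with $K\in[\rho]$, at least as long as every member of $T_K$. If $K\subseteq M\in[\rho]$, then $T_K\subseteq T_M$, and so $\Phi(K)\subseteq\Phi(M)$.

(ii) ⇒ (iii). Put

$$\mathcal X_\rho=\{\,K\in[\rho]\mid \Phi(K)\subseteq\Phi(K\cup M)\text{ for all }M\in[\rho]\,\}.$$

Each $\mathcal X_\rho$ is closed, because $\Phi$ and the maps $K\mapsto K\cup M$ are continuous. Since $[\rho]$ is closed under union, (ii) says that the $\mathcal X_\rho$ cover $\mathrm{pow}(\mathsf N)$. Note that $\mathcal X_\sigma\cap[\rho]\subseteq\mathcal X_\rho$ whenever $\rho$ extends $\sigma$.

We choose strings $\rho_\xi$ by transfinite recursion.[4] At stage $\xi$, let

$$\mathcal Z_\xi=\mathrm{pow}(\mathsf N)\setminus\bigcup_{\eta<\xi}[\rho_\eta],$$

and stop if this closed set is empty. Otherwise the Baire Category Theorem, applied in $\mathcal Z_\xi$, gives $\sigma$ and $\rho$ with $\emptyset\neq\mathcal Z_\xi\cap[\rho]\subseteq\mathcal X_\sigma$. Lengthening $\rho$ along a point of this intersection, we may assume that $\rho$ extends $\sigma$. Put $\rho_\xi=\rho$. Then

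$$\emptyset\neq\mathcal Z_\xi\cap[\rho_\xi]\subseteq\mathcal X_{\rho_\xi}.\tag{8}$$

By (8), $\rho_\xi$ neither equals nor extends an earlier $\rho_\eta$. So the recursion stops at a countable stage. Moreover, the set $T$ of chosen strings has no infinite chain, since such a chain would yield an infinite descending sequence of ordinals. Every $K$ lies in $\mathcal X_\rho$ for some $\rho\in T$: take the least $\xi$ with $K\in[\rho_\xi]$ and use (8).

Fix $s$, and let $\mathcal O_s=\{\,M\mid s\in\Phi(M)\,\}$, a clopen set. Given $K\in\mathcal O_s$, take $\rho\in T$ with $K\in\mathcal X_\rho$. The compact set $[\rho]\setminus\mathcal O_s$ contains no superset of $K$. By compactness, there is a finite $E\subseteq K$ such that it contains no superset of $E$. Thus $\{\,M\in[\rho]\mid E\subseteq M\,\}$ is an open neighbourhood of $K$ inside $\mathcal O_s$. Finitely many of these neighbourhoods cover the compact set $\mathcal O_s$. Let $\Gamma_s$ be the corresponding finite set of pairs $\langle E,\rho\rangle$. For $M\subseteq\mathsf N$ and $T'\subseteq T$, define

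$$s\in\Psi(M\uplus T')\iff E\subseteq M\text{ and }\rho\in T'\text{ for some }\langle E,\rho\rangle\in\Gamma_s .$$

Then $\Psi$ is monotone and continuous, and $\Psi(M\uplus T_M)=\Phi(M)$. ∎

[4] This is the classical exhaustion argument from the theory of functions of the first Baire class; see Kechris (1995).

Theorems 1 and 3 both put the operator in the form

$$\Phi(M)=\Psi(M\uplus\Theta(M)),\tag{9}$$

where $\Psi$ is monotone and continuous and the whole range of $\Theta$ has finite elasticity. In Theorem 1, $\Theta(M)=W^{-1}[M]$; an elastic sequence in its range would have $W(s_i)\not\subseteq W(s_j)$ for all $i<j$. In Theorem 3, $\Theta(M)=T_M$; the elements of an elastic sequence in its range would form an infinite chain in $T$.

The condition in Theorem 2 cannot be replaced by (9), even for a monotone operator in which every output is witnessed by two elements of the input. Let $\mathbf S=\mathsf N$, and let $\mathbf U$ be the disjoint union of $\mathsf N$ and $\mathsf D$. Put $\Phi(M)=\mathsf N$ if $M$ contains a pair $\langle i,j\rangle$ and a number greater than $j$. Otherwise put

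$$\Phi(M)=\{\,i\in M\cap\mathsf N\mid\langle i,j\rangle\in M\text{ for some }j\,\}.$$

This operator preserves finite elasticity. If not, then by (B) there is an elastic sequence $\langle s_n,\Phi(M_n)\rangle$ in which $\langle M_n\rangle$ converges from above to some $K$. No $\Phi(M_n)$ equals $\mathsf N$, so $s_i\in M_n$ for $n>i$, and $K$ contains the infinitely many numbers $s_i$. But $M_1$ includes $K$ and contains a pair $\langle s_0,j\rangle$. So $\Phi(M_1)=\mathsf N$, a contradiction.

Suppose that this $\Phi$ had the form (9). For $n\geq k$, let

$$M_{kn}=\{0,\ldots,n\}\cup\{\,\langle i,n\rangle\mid i<k\,\},$$

so that $\Phi(M_{kn})=\{\,i\mid i<k\,\}$. For fixed $k$, the sets $M_{kn}$ tend pointwise to $\mathsf N$. By (B), a subsequence of $\langle\Theta(M_{kn})\rangle_n$ converges from above to some $N_k$. By continuity, $\Psi(\mathsf N\uplus N_k)=\{\,i\mid i<k\,\}$. Each $N_k$ is an intersection of values of $\Theta$. In an elastic sequence, such an intersection can be replaced by one of those values that omits the accompanying element. So the $N_k$ form a class with finite elasticity. By Akama's theorem, applied to $N\mapsto\Psi(\mathsf N\uplus N)$, the sets $\{\,i\mid i<k\,\}$ then form one too, which is false.

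We end with some applications. All alphabets are finite and nonempty.

**Example 4** Suppose that each $u$ is related by $R$ to only finitely many $s$. Then $R$ preserves finite elasticity if and only if all but finitely many of its sections are finite. For the "if" direction, put the infinite sections into $W$ and apply Theorem 1. Conversely, let $R=Q\cup W$ as in Theorem 1(iv), and suppose that infinitely many sections of $R$ are infinite. Then there are distinct $s_0,s_1,\ldots$ with $\emptyset\neq W(s_0)\subseteq W(s_1)\subseteq\cdots$. An element of $W(s_0)$ is related to all of them, contrary to hypothesis.

In particular, taking images under a homomorphism preserves finite elasticity exactly when the homomorphism erases no letter or erases every letter. The right quotient $M\mapsto\{\,s\mid sv\in M\text{ for some }v\in L\,\}$ preserves it exactly when $L$ is finite. ▪▪▪

**Example 5** For a string $s=a_1\ldots a_n$ over $\Sigma$, let $W(s)=a_1^*\ldots a_n^*$. If $s$ is a scattered subword of $t$, then $W(s)\subseteq W(t)$. The subword order on $\Sigma^*$ is a well-quasi-order (Higman 1952), so $R=Q\cup W$ preserves finite elasticity for every finite-valued $Q$. Here $R(s)$ is infinite for every nonempty $s$, so neither Kanazawa's theorem nor Akama's applies to $R$. Nor need the range of the operator have finite elasticity. If $Q(s)=\{s\mathtt{0}\}$ for a new symbol $\mathtt 0$, every language over $\Sigma$ has the form $R^{-1}[M]$. ▪▪▪

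**Example 6** Let $B(M)$ be the set of strings that are minimal in $M\subseteq\Sigma^*$ under the scattered subword order, and let $\Phi(M)$ be the concatenation $B(M)\cdot M$. This operator is continuous. It is not monotone, since $\Phi(\{\mathsf a\})=\{\mathsf{aa}\}$ and $\Phi(\{\epsilon,\mathsf a\})=\{\epsilon,\mathsf a\}$. By Higman's theorem, each $B(K)$ is finite. If $M\supseteq K$ agrees with $K$ on the finitely many subwords of members of $B(K)$, then $B(K)\subseteq B(M)$, and so $\Phi(K)\subseteq\Phi(M)$. By Theorem 3, $\Phi$ preserves finite elasticity.

In contrast, the continuous operator that selects the *prefix*-minimal strings of $M$ does not preserve it when $\Sigma$ has two letters. Condition (ii) of Theorem 3 fails at $K=\{\,\mathsf a^n\mathsf{bb}\mid n\in\mathsf N\,\}$, because adding $\mathsf a^n\mathsf b$ to $K$ removes $\mathsf a^n\mathsf{bb}$ from the output. ▪▪▪

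**Example 7** It is decidable whether a relation $R\subseteq\Sigma^*\times\Upsilon^*$, given by a synchronous finite automaton, preserves finite elasticity. The proof of Theorem 1 shows that it does so exactly when $\preceq$ is a well-quasi-order and all the sets $Q(s)$ in (3) are finite. Synchronous relations are effectively closed under first-order definitions with the added quantifier "there exist infinitely many" (Blumensath and Grädel 2000). So we can test the second condition, and construct an automaton for $\not\preceq$. The first condition fails exactly when there are distinct strings $s_0,s_1,\ldots$ with $s_i\not\preceq s_j$ for all $i<j$. The existence of such a sequence is decidable for every synchronous binary relation (Bergsträßer, Ganardi, Lin and Zetzsche 2022, Theorem 2.2; see also Rubin 2008).

For relations given by arbitrary finite transducers, the problem is undecidable. Given non-erasing homomorphisms $h_1,h_2\colon\Sigma^*\to\Upsilon^*$, let $Rsu$ hold when $u\neq h_1(s)$ or $u\neq h_2(s)$. A transducer recognizes $R$ by guessing one of the homomorphisms and checking for a mismatch in letters or in length. If $h_1(w)\neq h_2(w)$ for all nonempty $w$, then $R$ has only two distinct sections, and it preserves finite elasticity. If $h_1(w)=h_2(w)$ for some nonempty $w$, then $f(m)=w^{m+1}$ and $g(j)=h_1(w)^{j+1}$ embed $P_2$ in $R$. A decision procedure would therefore solve the correspondence problem of Post (1946). ▪▪▪
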